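# Optimality of Myopic Policy for Hidden Markov Restless Bandits: A Spectral Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the scheduling of $N$ projects that evolve as independent copies of a multi-state Markov chain. In each slot one project is selected, pays a state-dependent reward, and is observed through noise. The standard conditions for optimality of the myopic policy order the rows of the transition matrix stochastically. We ask what decides optimality when no order is assumed. For almost every model whose second eigenvalue is not real, and every $N\ge3$, the myopic policy is optimal for at most a discrete set of discount factors. For almost every model whose second eigenvalue is real and whose filter forgets quickly enough, it is exactly optimal on an interval of discount factors, for every $N$ and every horizon. Perfect observation always satisfies the forgetting condition. When a chain with real second eigenvalue is sampled slowly enough, optimality generically extends to the undiscounted problem and to any number of simultaneous selections.

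**Index Terms**—Restless bandit, myopic policy, hidden Markov model, second eigenvalue, scheduling.

## I. Introduction

A scheduler has $N$ independent projects, each an $X$-state Markov chain with the same known transition matrix. In every slot it selects one project, collects a reward, and receives a noisy signal about that project. It seeks the largest expected discounted reward. Because the other projects keep moving, this is a restless multi-armed bandit [1], a class of problems that is PSPACE-hard in general [2].

One line of research on such problems constructs approximation algorithms [3]. A second, to which this paper belongs, identifies models in which the myopic policy is exactly optimal.

For *two-state* projects, Zhao *et al.* [4] found the queue structure of the myopic policy. Ahmad *et al.* [5] proved its optimality under positive correlation and gave a negatively correlated counterexample with four projects. Liu *et al.* [6] treated two projects with sensing errors.

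For *multi-state* projects, Ouyang and Teneketzis [7] gave sufficient conditions under perfect observation, based on first order stochastic dominance. Wang [8] allowed imperfect observation, combining likelihood ratio orders with a spectral condition on the rewards. Further sufficient conditions, some phrased through eigenvalues, are surveyed in [9, Sec. 7].

For strictly increasing rewards, the spectral condition of [8] holds whenever the discount factor is small. The order assumptions of [8] therefore serve to make the myopic policy optimal on *some interval* of discount factors. In a finite decision process without ties such an interval always exists. Here there are infinitely many information states, and it may not. We ask which models have one.

### A. Contribution of the Paper

The answer is governed by the second eigenvalue $\lambda$ of the transition matrix.

- If $\lambda$ is real and the filter satisfies a forgetting condition, then for almost every model the interval exists, uniformly in $N$ and the horizon (Theorem 1). No order on states, observations or rewards is required.
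- If $\lambda$ is not real and $N\ge3$, then for almost every model the myopic policy fails at all but a discrete set of discount factors (Theorems 2 and 3). This needs no forgetting condition. We know of no earlier spectral necessary condition for this problem.
- For slowly sampled chains with real $\lambda$, optimality generically holds for all $\beta\le1$ and any number of selections (Theorem 4). This covers open sets of models outside the classes of [7] and [8].

There are two main difficulties. The first is to exclude ties among an uncountable set of limiting beliefs. The second is to prove suboptimality at large discount factors without knowing the optimal policy.

Several tools come from earlier work. Piecewise linearity of the value is from [10]. Multilinear policy values, and comparison through a state with two equal beliefs, are used as in [8]. Keeping beliefs away from decision boundaries is related to Sondik's finite transience [11]. The complex extension of the filter follows Han and Marcus [12]. That non-real eigenvalues can cause aperiodic threshold crossings is known for uncontrolled chains [13].

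### B. Organization

Section II states the model. Section III proves the dichotomy, and Section IV gives two extensions. Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We use the model of [8]. Each project has $X\ge3$ states and moves according to a matrix $A$ with positive entries, whether or not it is selected. Selecting a project in state $i$ at slot $t$ earns $\beta^tR_i$. If its next state is $j$, the scheduler sees $m\in\{1,\dots,Y\}$ with probability $b_{jm}$, where $Y\ge2$.

We treat two families of models $p=(A,B,R)$, with $R\in\mathbb R^X$:

- the *noisy family*, in which $B=(b_{jm})$ is any stochastic matrix with positive entries;
- the *perfect family*, in which $B$ is the identity matrix $E$.

For fixed $X$ and $Y$, each family is an open convex subset of an affine space. "Almost every" refers to Lebesgue measure on it, and statements apply to both families unless noted.

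A prime denotes transposition without conjugation. Let $\Pi$ be the probability simplex, $\pi$ the stationary law, and $H=\{w\in\mathbb R^X:\mathbf 1'w=0\}$. Put
$$\|w\|=\tfrac12\sum_i|w_i|,\qquad \operatorname{sp}(\alpha)=\max_i\alpha_i-\min_i\alpha_i,\qquad \delta=\max_{i,j}\|A'(e_i-e_j)\|<1 .$$
For $w\in H$ we have $|\alpha'w|\le\operatorname{sp}(\alpha)\|w\|$ and $\|A'w\|\le\delta\|w\|$. Also $\operatorname{sp}(A\alpha)\le\delta\operatorname{sp}(\alpha)$.

The *second eigenvalue* $\lambda$ is an eigenvalue of largest modulus of $A'$ on $H$. When it is simple, we choose $v,f$ with $A'v=\lambda v$, $Af=\lambda f$ and $f'v=1$. Then $\mathbf 1'v=f'\pi=0$.

### A. Information State

Let $B(m)=\operatorname{diag}(b_{1m},\dots,b_{Xm})$. We use the symbol $0$ for "not selected" and set $B(0)=E$. A project with belief $x$ that receives symbol $m$ moves to
$$T(x,m)=\frac{B(m)A'x}{d(x,m)},\qquad d(x,m)=\mathbf 1'B(m)A'x .$$
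Write $\pi_m=T(\pi,m)$. For a word $\sigma=\sigma_1\cdots\sigma_n$ over $\{0,\dots,Y\}$, listed most recent first, put $T_\sigma=T(\cdot,\sigma_1)\circ\cdots\circ T(\cdot,\sigma_n)$.

With $t$ slots remaining, the optimal value at $\mathbf x=(x^{(1)},\dots,x^{(N)})$ is $V_t(\mathbf x)=\max_nQ_t(\mathbf x,n)$, where $V_0=0$ and
$$Q_t(\mathbf x,n)=R'x^{(n)}+\beta\sum_{m=1}^Yd(x^{(n)},m)\,V_{t-1}\big(A'x^{(1)},\dots,T(x^{(n)},m),\dots,A'x^{(N)}\big).$$

### B. Myopic Policy

The myopic policy selects a project that maximizes $R'x^{(n)}$.

**Definition 1.** A state is *reachable* if some finite sequence of actions and observations leads to it from $(\pi,\dots,\pi)$. For $0<\beta<1$, the myopic policy is *optimal at* $(N,\beta)$ if it attains the optimal infinite-horizon value from every reachable state.

**Remark.** In [7] the observation concerns the state that paid the reward. That timing is obtained by replacing $R$ with $AR$. Almost every $A$ is invertible, so Theorems 1–3 carry over.

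## III. Optimality

We first bound the effect of exchanging two projects. We then describe the differences between their beliefs. These differences align with a fixed direction when $\lambda$ is real and rotate when it is not.

### A. Value Function and its Properties

Say that a function on $\Pi$ has *slope* $K$ if it is the maximum of finitely many linear forms $\alpha'x$ with $\operatorname{sp}(\alpha)\le K$. Such a function is $K$-Lipschitz.

**Lemma 1.** If $2\beta\delta<1$, then $V_t$ has slope $K=\operatorname{sp}(R)/(1-2\beta\delta)$ in each belief, for all $t$ and $N$.

**Lemma 2.** If $2\beta\delta<1$ and $w=x^{(l)}-x^{(n)}$, then
$$|Q_t(\mathbf x,l)-Q_t(\mathbf x,n)-R'w|\le3\beta K\|A'w\| .$$

*Proof.* Both lemmas are proved in Appendix A. ∎

### B. Assumptions

Let $L_\sigma$ be the Lipschitz constant of $T_\sigma$ on $\Pi$.

**Assumption 1.** For some $n\ge1$, $\ \sum_{\sigma\in\{0,\dots,Y\}^n}\sqrt{L_\sigma}<1$.

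**Remark.** The assumption says that the filter forgets quickly compared with the growth in the number of histories. It involves no rewards, discount factor or ordering. It is used for sufficiency only.

### C. Properties

The four propositions below are proved in Appendix B. Let $\tau=(1-\sqrt\chi)/(1+\sqrt\chi)$ be the Birkhoff coefficient of $A$, where $\chi=\min_{i,j,k,l} a_{ik}a_{jl}/(a_{jk}a_{il})$.

**Proposition 1.** There is $C$ with $L_\sigma\le C\tau^{|\sigma|-1}$ for all nonempty $\sigma$. Assumption 1 holds if $B=E$, if $B$ is close enough to $E$ for the given $A$, or if $(Y+1)^2\tau<1$.

Hence every infinite history $\omega\in\{0,\dots,Y\}^{\mathbb N}$ defines a belief $x_\omega=\lim_nT_{\omega_1\cdots\omega_n}(x)$, independent of $x$ and continuous in $\omega$. For example, $\pi=x_{000\cdots}$.

Let $\Theta$ be the compact set of pairs $\theta=(\omega,\tilde\omega)$ with $\omega_1\ne0$ and $\tilde\omega_1=0$, and put $w_\theta=x_\omega-x_{\tilde\omega}$. Let $\Theta_0$ be the countable subset in which both histories are eventually constant.

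**Proposition 2.** In a reachable state, either two projects have both never been selected, or their beliefs differ by $\pm(A')^jw_\theta$ for some $j\ge0$ and $\theta\in\Theta_0$.

**Proposition 3.** Almost every model has the following properties.

- **(G1)** The eigenvalues of $A$ are simple and nonzero, and only conjugate ones share a modulus. If $\lambda$ is not real, $\lambda/|\lambda|$ is not a root of unity. The vector $v$ has no zero entry, and $R'v\ne0$.
- **(G2)** For all $\theta\in\Theta_0$ and $j\ge0$, $\ f'w_\theta\ne0$ and $R'(A')^jw_\theta\ne0$.

For almost every model satisfying Assumption 1, (G2) holds for all $\theta\in\Theta$.

Under (G2), ties occur only among unused projects. These are interchangeable, so tie-breaking does not affect the value.

**Proposition 4.** Assume (G1) and (G2), let $\lambda$ be non-real, and let $\theta\in\Theta_0$. Put $\mathcal V=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$.

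1. $R'(A')^nw_\theta<0$ for infinitely many $n$.
2. For each nonzero $u\in\mathcal V$ with $R'u=0$, there are $n_k\to\infty$ and positive $\varepsilon_k\to0$ such that $u_k=(A')^{n_k}w_\theta/\varepsilon_k$ satisfies $u_k\to u$ and $R'u_k>0$.

Thus, in the non-real case, the reward difference between two idle projects can be arbitrarily small relative to their belief difference.

### D. Analysis of Optimality

We begin with sufficiency.

**Lemma 3.** Suppose that $\kappa>0$ satisfies
$$|R'(A')^jw_\theta|\ge\kappa\operatorname{sp}(R)\,\|(A')^{j+1}w_\theta\|\qquad(j\ge0,\ \theta\in\Theta).\tag{1}$$
If $\beta(2\delta+3/\kappa)\le1$, the myopic policy is optimal from every reachable state, for every $N$ and every finite horizon. If also $\beta<1$, the same holds for the infinite horizon.

*Proof.* The hypothesis gives $2\beta\delta<1$ and $3\beta K\le\kappa\operatorname{sp}(R)$. Let $l$ be a myopic choice and $w=x^{(l)}-x^{(n)}$. Proposition 2 and (1) give $R'w\ge3\beta K\|A'w\|$. By Lemma 2, $Q_t(\mathbf x,l)\ge Q_t(\mathbf x,n)$. Successors of reachable states are reachable, so induction on $t$ proves the finite-horizon claim. Now let $t\to\infty$. ∎

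**Theorem 1.** For almost every model that satisfies Assumption 1 and has real $\lambda$, there is $\beta_0\in(0,1)$ such that the myopic policy is optimal from every reachable state, for all $\beta\le\beta_0$, all $N$ and all horizons.

*Proof.* By (G1), $\lambda^{-j}(A')^jw_\theta\to(f'w_\theta)v$ uniformly on $\Theta$. By Proposition 3 and compactness, $|f'w_\theta|$ is bounded away from zero. Therefore
$$\frac{|R'(A')^jw_\theta|}{\|(A')^{j+1}w_\theta\|}\longrightarrow\frac{|R'v|}{|\lambda|\,\|v\|}>0$$
uniformly on $\Theta$. For each fixed $j$, the ratio is continuous and positive on $\Theta$. So (1) holds for some $\kappa>0$, and Lemma 3 applies. ∎

We turn to necessity, with $N\ge3$. Call $z$ an *anchor* if either

- $z=\pi$, or
- $z=x_\omega$ and $R'z<R'\pi$, where $\omega$ is eventually constant and contains no $0$.

Let $\mu$ be the myopic policy started from $(\pi,\dots,\pi,z)$, with ties going to the lowest index. Regard $\mu$ as a fixed decision tree, that is, a map from observation sequences to actions. Its first action is project 1.

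Let $\rho^\mu_s(a,b,z)$ be the expected reward of this tree in slot $s$ when the initial laws are $(a,b,\pi,\dots,\pi,z)$. It extends to a multilinear form, bounded uniformly in $s$ and in the tree. For $u\in H$ put
$$\gamma_s(u)=\rho_s^\mu(u,\pi,z)-\rho_s^\mu(\pi,u,z),\qquad\Gamma_\beta(u)=\sum_{s\ge0}\beta^s\gamma_s(u).$$

**Lemma 4.** Assume (G2), and let $z$ be an anchor and $0<\beta<1$. Suppose the myopic policy is optimal from states
$$\mathbf x_k=(\pi+\varepsilon_ku_k,\pi,\dots,\pi,z_k),$$
where $0<\varepsilon_k\to0$, $u_k\to u$, $R'u_k>0$ and $z_k\to z$. If $z=\pi$, suppose also that $z_k=\pi$. Then $\Gamma_\beta(u)\ge0$.

*Proof.* Let $\mu_k$ be the myopic tree from $\mathbf x_k$, with ties going to the lowest index. For large $k$ it starts with project 1.

Consider any later node of $\mu$, and count project $N$ as used from the outset if $z\ne\pi$. Two unused projects have belief exactly $\pi$ in both systems. Any other two have beliefs in the limiting system that differ by $\pm(A')^jw_\theta$ with $\theta\in\Theta_0$, as in Proposition 2. By (G2) they are not tied. By continuity, $\mu_k$ agrees with $\mu$ to any given depth once $k$ is large.

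Exchanging the labels 1 and 2 in $\mu_k$ gives another admissible policy. Its value from $\mathbf x_k$ is $\sum_s\beta^s\rho_s^{\mu_k}(\pi,\pi+\varepsilon_ku_k,z_k)$. Subtract this from the value of $\mu_k$ and divide by $\varepsilon_k$. Optimality gives
$$\sum_s\beta^s\big[\rho_s^{\mu_k}(u_k,\pi,z_k)-\rho_s^{\mu_k}(\pi,u_k,z_k)\big]\ge0 .$$
Dominated convergence completes the proof. ∎

**Lemma 5.** The following hold for almost every model and all $N\ge3$.

1. If $\lambda$ is not real, then for every anchor there are $u\in\mathcal V$ and $t\ge1$ with $R'u=0$ and $\gamma_t(u)\ne0$.
2. In the noisy family, for the anchor $\pi$, there is $u\in H$ with $R'u=0$ and $\gamma_1(u)\ne0$.

*Proof.* See Appendix C. ∎

**Remark.** Lemma 5 provides a direction in which two projects pay the same immediate reward, although it matters later which one is selected.

**Theorem 2.** For almost every model with non-real $\lambda$ and every $N\ge3$, the set of $\beta$ for which the myopic policy is optimal at $(N,\beta)$ has no accumulation point in $[0,1)$.

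*Proof.* Let $z^0=x_{111\cdots}$. By Proposition 4, $R'(A')^nz^0<R'\pi$ for some $n\ge1$. The vector $(A')^nz^0$ is a weighted average of the vectors $T_\sigma(z^0)$ with $\sigma\in\{1,\dots,Y\}^n$. So one of them, $z=T_\sigma(z^0)$, is an anchor.

Select project 1 once and observe the symbol 1. Then select project $N$ repeatedly, observing the symbol 1 for $k$ slots and then $\sigma_n,\dots,\sigma_1$. This reaches
$$\big(\pi+(A')^{k+n}(\pi_1-\pi),\ \pi,\dots,\pi,\ T_{\sigma1^k}(\pi)\big),\tag{2}$$
whose last component tends to $z$ as $k\to\infty$.

Take $u$ and $t$ from Lemma 5. They do not depend on $\beta$. By Proposition 4, one subsequence of (2) has the form required in Lemma 4 for $u$, and another has it for $-u$. Optimality at $(N,\beta)$ therefore forces $\Gamma_\beta(u)=0$.

The series $\Gamma_\beta(u)$ has bounded coefficients and $\gamma_t(u)\ne0$. It is thus a nonzero analytic function of $\beta$ in the unit disc, and its zeros do not accumulate there. ∎

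Together the two theorems give the dichotomy.

**Corollary 1.** Let $N\ge3$. For almost every model satisfying Assumption 1, and in particular for almost every perfectly observed model, the following are equivalent:

1. the second eigenvalue is real;
2. the myopic policy is optimal for all sufficiently small $\beta>0$;
3. the myopic policy is optimal for uncountably many $\beta\in(0,1)$.

### E. Discussion

*1) Comparison.* In [7] and [8] the rows of $A$ are stochastically increasing, or decreasing in the second case of [8]. Then $A'$ or $-A'$ preserves the cone of vectors in $H$ with nonnegative tail sums. By the Perron–Frobenius theorem for cones, some eigenvalue of largest modulus on $H$ is real; compare [14]. Theorem 2 shows that this consequence of the order assumptions is generically necessary. Under Assumption 1, Theorem 1 shows that it is also generically enough. Theorem 1 does not contain the results of [7], [8], which allow other initial beliefs and require no genericity.

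*2) Bounds.* A value of $\kappa$ can be certified by a finite computation. Let $\lambda\ne0$ be real and simple, and scale so that $\|v\|=1$. Put $w_{imk}=T(e_i,m)-A'e_k$ for $m\ge1$. Suppose that, for each $m$, the numbers $f'w_{imk}$ share a strict sign, and so do the numbers $R'w_{imk}$. Define
$$\phi=\min\frac{|f'w_{imk}|}{\|w_{imk}\|},\quad\psi=\min\frac{|R'w_{imk}|}{\operatorname{sp}(R)\|w_{imk}\|},\quad\nu=\frac{|R'v|}{\operatorname{sp}(R)},\quad\zeta=\frac{\|A'-\lambda vf'\|_{H\to H}}{|\lambda|}.$$
If $\zeta<\min\{1,\nu\phi\}$, then (1) holds with
$$\kappa=\min\Big\{\frac\psi\delta,\ \frac{\nu\phi-\zeta}{|\lambda|(\phi+\zeta)}\Big\}.$$

Indeed, each $w=w_\theta$ is a convex combination of the $w_{imk}$ for a single $m$. So $|R'w|\ge\psi\operatorname{sp}(R)\|w\|$, which settles $j=0$. For $j\ge1$, use $|f'w|\ge\phi\|w\|$ and $\|\lambda^{-j}(A')^jw-(f'w)v\|\le\zeta\|w\|$.

*3) The hypotheses.* The restriction $N\ge3$ is needed. For $N=2$, one of the two projects was selected in the last slot, so only $j=0$ is required in (1). The proof of Theorem 1 then applies whatever $\lambda$ is.

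Assumption 1 cannot simply be deleted from Theorem 1 either.

**Proposition 5.** For every invertible $A_0$ with positive entries, there are $Y$, a positive $B_0$ and a neighborhood of $(A_0,B_0)$ on which the conclusion of Theorem 2 holds for almost every $(A,B,R)$, whether or not $\lambda$ is real.

*Proof.* Let $U$ be an open ball about the stationary law $\pi$ of $A_0$, with closure in the interior of $\Pi$. For $x\in\bar U$, an observation column proportional to $(x(i)/\pi(i))_i$ sends $\pi$ to $x$. Its filter map sends $U$ onto a neighborhood of $x$.

Choose finitely many such columns whose images cover $\bar U$. Scale them down, and add one positive column to obtain a stochastic $B_0$. The inverse filter maps are continuous in $(A,B,x)$. By compactness, the relations $\pi\in U$ and $\bar U\subset\bigcup_{m\ge1}T(U,m)$ persist near $(A_0,B_0)$.

Each $x\in U$ therefore lies in $T_\sigma(U)$ for arbitrarily long words $\sigma$ without zeros. By Proposition 1, the state $(x,\pi,\dots,\pi)$ is reachable for a dense set of $x\in U$. So Lemma 4 applies with $z=\pi$ to both $u$ and $-u$, where $u$ comes from Lemma 5.2. Conclude as in Theorem 2. ∎

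## IV. Optimality Extension

We first show that the failure in Theorem 2 can occur on the myopic policy's own path. We then extend the positive result to all discount factors and several selections.

### A. Equilibrium Start

**Assumption 2.** There are observations $m^-,m^+$ such that $R'T(x,m^-)<R'A'y<R'T(x,m^+)$ for all $x,y\in\Pi$.

**Remark.** This is a scalar analogue of Assumption 1.3 of [8]. In the perfect family it holds for every nonconstant $R$: take states of least and greatest reward.

**Theorem 3.** For almost every model with non-real $\lambda$ that satisfies Assumption 2, and every $N\ge3$, the myopic policy started from $(\pi,\dots,\pi)$ is strictly suboptimal for all $\beta\in(0,1)$ outside a set with no accumulation point in $[0,1)$.

*Proof.* Let the first project show $m^-$. The myopic policy then moves to an unused project, which we label $N$. Let that project show $m^+$ for $k$ slots, during which it is retained, and then $m^-$.

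This history has positive probability. If the myopic policy is optimal from the start, it is therefore optimal from the resulting state. That state has the form (2), with $\pi_{m^-}$ in place of $\pi_1$, and its last component tends to the anchor $x_{m^-m^+m^+\cdots}$. The rest of the proof of Theorem 2 applies. ∎

### B. Slow Sampling and Multiple Projects

Let $P$ be a positive stochastic matrix whose second eigenvalue $\lambda$ is real, simple, and strictly larger in modulus than the other eigenvalues on $H$. Here $\pi,v,f$ refer to $P$. We take $A=P^h$ and allow $M$ selections per slot. The myopic policy selects $M$ projects with the largest $R'x^{(n)}$.

Let $D_m$ be the derivative at $\pi$ of the map $y\mapsto B(m)y/\mathbf 1'B(m)y$. Consider the vectors
$$\pi_m-\pi_{\tilde m}\quad(0\le m<\tilde m\le Y),\qquad D_mv\quad(0\le m\le Y).\tag{3}$$
In the perfect family, omit $D_mv$ for $m\ge1$.

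**Theorem 4.** Suppose that neither $f'$ nor $R'$ annihilates any vector in (3). This holds for almost every $(P,B,R)$ with real $\lambda$. Then there is $h_0$ such that, for all $h\ge h_0$, the myopic policy is optimal from every reachable state, for all $M<N$, all finite horizons and all $\beta\le1$. For $\beta<1$ it is also optimal over the infinite horizon.

*Proof.* We first check genericity. Appendix B-C covers $f'(\pi_m-\pi_{\tilde m})$. The quantity $f'D_mv$ is rational in $B$, and equals 1 when $m=0$ or all entries of $B$ are $1/Y$. The conditions on $R$ then exclude finitely many hyperplanes.

Choose $c>0$ so that the vectors (3) lie in the interior of
$$\mathcal C=\{w\in H:\ |f'w|\ge c\|w\|,\ |R'w|\ge c\|w\|\}.$$
This set is closed under multiplication by real scalars. We claim that, for large $h$, $x-y\in\mathcal C$ implies $T(x,m)-T(y,\tilde m)\in\mathcal C$ for all symbols $m,\tilde m$. All errors below are uniform as $h\to\infty$.

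If $m\ne\tilde m$, the new difference is $\pi_m-\pi_{\tilde m}+o(1)$. If $m=\tilde m$, use $A'(x-y)=\lambda^hf'(x-y)\,(v+o(1))$ and integrate the derivative along the segment from $A'y$ to $A'x$. The new difference is $\lambda^hf'(x-y)\,(D_mv+o(1))$, or zero in the omitted cases. This proves the claim.

All belief differences in reachable states thus lie in $\mathcal C$. They satisfy $|R'w|\ge\kappa\operatorname{sp}(R)\|A'w\|$ with $\kappa=c/(\delta\operatorname{sp}(R))$. Since $\delta\to0$, we have $2\delta+3/\kappa\le1$ for large $h$.

Lemma 2 also holds for two selection sets that differ in one project (Appendix A). As in Lemma 3, any selection can therefore be turned into the myopic one by exchanges that do not lower $Q_t$. ∎

**Example.** Let
$$P=\frac1{30}\begin{pmatrix}16&1&13\\8&13&9\\6&16&8\end{pmatrix}.$$
Its eigenvalues are $1$, $7/30$ and $0$, with $f\propto(-3,1,2)'$ and $v\propto(-2,3,-1)'$. Rows $i$ and $k$ of $P^h$ differ by $\lambda^h[(f_i-f_k)v+o(1)]$.

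Suppose that, for large $h$, the rows were stochastically increasing or decreasing in some ordering of the states. Then $f$ would be monotone in that ordering, which puts state 2 in the middle. Also $v$ would have opposite signs at the two ends, but $v_1v_3>0$.

The same argument applies to all matrices near $P$. Theorem 4 thus gives open sets of models with undiscounted myopic optimality to which no relabeling makes [7] or [8] applicable.

## V. Conclusion

For three or more identical hidden Markov projects, a real second eigenvalue is generically necessary for the myopic policy to be optimal on an interval of discount factors. Under a forgetting condition that covers perfect observation, accurate sensors and rapidly mixing chains, it is also generically sufficient. We have not determined the largest such interval, the size of the loss in the non-real case, or the weakest possible forgetting condition.

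## Appendix A: Proof of Lemmas 1 and 2

Slope $K$ is preserved by maxima, convex combinations and addition of constants. If $\varphi$ has slope $K$, then $\varphi(A'x)$ has slope $\delta K$. We claim that
$$\hat\varphi(y)=\sum_{m\ge1}\mathbf 1'B(m)y\ \varphi\Big(\frac{B(m)y}{\mathbf 1'B(m)y}\Big)=\max_{\alpha_1,\dots,\alpha_Y}\Big(\sum_{m\ge1}B(m)\alpha_m\Big)'y$$
has slope $2K$. Here each $\alpha_m$ ranges over the forms defining $\varphi$.

Discard the forms that never attain the maximum. The oscillation of $\varphi$ is at most $K$, so each remaining $\alpha$ satisfies
$$\max\varphi-2K\le\min\varphi-K\le\alpha(i)\le\varphi(e_i)\le\max\varphi .$$
Each entry of $\sum_mB(m)\alpha_m$ is a convex combination of numbers in this range. This proves the claim.

Now suppose $V_{t-1}$ has slope $K$ in each belief. As a function of $x^{(n)}$, an action value has slope $\operatorname{sp}(R)+2\beta\delta K=K$ if $n$ is selected, and $\beta\delta K$ otherwise. Lemma 1 follows by induction.

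For Lemma 2, let $F(a,b)$ be the expected continuation value when projects $l$ and $n$ have predicted beliefs $a$ and $b$, and $l$ is observed. It has slope $2K$ in $a$ and $K$ in $b$. Take $a=A'x^{(l)}$ and $b=A'x^{(n)}$. By symmetry of $V_{t-1}$,
$$Q_t(\mathbf x,l)-Q_t(\mathbf x,n)-R'w=\beta[F(a,b)-F(b,b)]+\beta[F(b,b)-F(b,a)] .$$
The right side has modulus at most $3\beta K\|a-b\|$.

With several selections, both proofs only gain an average over the observations of the other selected projects. The weights do not depend on the beliefs being varied, so the bounds are unchanged. ∎

## Appendix B: Proof of Propositions 1–4

### A. Proof of Proposition 1

Let $d_H(x,y)=\log\max_{i,j}x_iy_j/(x_jy_i)$ be Hilbert's metric on positive vectors. Birkhoff's theorem [15] states that $d_H(A'x,A'y)\le\tau d_H(x,y)$. Positive diagonal matrices and normalization preserve $d_H$. On $\Pi$ we have $\|x-y\|\le d_H(x,y)$, and $d_H(A'x,A'y)\le C\|x-y\|$ because $A$ is positive.

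This gives the bound on $L_\sigma$ in the noisy family, and for all-zero words in the perfect family. For other words in the perfect family, $T_\sigma$ is constant.

The sum in Assumption 1 is at most $(Y+1)^n(C\tau^{n-1})^{1/2}$, which tends to zero if $(Y+1)^2\tau<1$. For $B=E$ and $n=1$ it equals $\sqrt\delta<1$. Each $L_m$ is the maximum over $\Pi$ of the norm of a derivative, and so is continuous in $B$ near $E$. ∎

### B. Proof of Proposition 2

Consider the last slot in which either project was selected. Just after it, their beliefs differ by $\pm w_\theta$, where both histories end in zeros. Each later slot multiplies the difference by $A'$. ∎

### C. Proof of Proposition 3

We use repeatedly that a nonzero analytic function on a connected open set vanishes only on a null set. Let $\bar\pi=\mathbf 1/X$.

*Step 1: property (G1).* Take two different monomials in the eigenvalues of $A'$ on $H$, and multiply their difference over all permutations of these eigenvalues. The product is symmetric, hence a polynomial in $A$. It is not identically zero: the matrices $A'=\bar\pi\mathbf 1'+C$, with $C\bar\pi=0$ and $CH\subset H$, realize every sufficiently small real spectrum on $H$.

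So for almost every $A$, no two different monomials agree. This gives all the eigenvalue assertions. For instance, equal moduli give $\lambda_i\bar\lambda_i=\lambda_j\bar\lambda_j$, and a root of unity gives $\lambda^k=\bar\lambda^k$.

If $v_i=0$, then $\det[e_i,Ae_i,\dots,A^{X-1}e_i]=0$. This polynomial is nonzero at a cyclic permutation matrix, so it is nonzero almost everywhere. Finally, $R'v\ne0$ for almost every $R$.

*Step 2: analytic dependence.* Fix a model $p_0$. By Proposition 1, choose $n$ and numbers $r_\sigma\in(L_\sigma,1)$ for the words of length $n$. Give complex zero-sum vectors the norm $\max_{\vartheta}\|\operatorname{Re}(e^{i\vartheta}w)\|$, which preserves the norms of real operators.

Let $W$ be the closed $\eta$-neighborhood of $\Pi$ in the complex hyperplane $\mathbf 1'x=1$. It is convex. For small $\eta$ and for $p$ in a small complex neighborhood $\mathcal U$ of $p_0$, each $T_\sigma$ is holomorphic and $r_\sigma$-Lipschitz on $W$. Since $r_\sigma<1$, shrinking $\mathcal U$ also gives $T_\sigma(W)\subset W$.

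Hence $x_\omega(p)$ is a uniform limit of holomorphic functions on $\mathcal U$. If $\omega$ and $\hat\omega$ share their first $k$ blocks $\sigma^1,\dots,\sigma^k$ of length $n$, then on $\mathcal U$
$$\|x_\omega-x_{\hat\omega}\|\le\operatorname{diam}(W)\,r_{\sigma^1}\cdots r_{\sigma^k}.\tag{4}$$
As $p_0$ was arbitrary, $x_\omega$ is analytic on the whole family.

*Step 3: property (G2) on $\Theta_0$.* Consider the analytic functions
$$F_\theta^{j}(p)=R'(A')^jw_\theta,\qquad F_\theta^{*}(p)=\det[\pi,w_\theta,A'w_\theta,\dots,(A')^{X-2}w_\theta].$$
If $f'w_\theta=0$, then $f'$ annihilates every column, so $F^*_\theta=0$.

None of these functions vanishes identically. Choose $B$ in the family so that the $Y+1$ vectors $B(m)\bar\pi/\mathbf 1'B(m)\bar\pi$ are distinct. Let $w\ne0$ be the difference of those indexed by $\omega_1$ and $\tilde\omega_1$. Choose $C$ with $C\bar\pi=0$ and $CH=H$ such that $w,Cw,\dots,C^{X-2}w$ span $H$.

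For $A'=\bar\pi\mathbf 1'+\varepsilon C$ we have $w_\theta\to w$ as $\varepsilon\to0$, and $A'=\varepsilon C$ on $H$. For small $\varepsilon>0$, therefore, $F^*_\theta\ne0$, and $F^j_\theta\ne0$ for suitable $R$.

Since $\Theta_0$ is countable, (G2) follows. This step used only $\omega_1\ne\tilde\omega_1$, so it also covers the differences in (3).

*Step 4: property (G2) on $\Theta$.* We need to handle an uncountable union of zero sets.

**Lemma 6.** Let $\{F_\theta\}$ be uniformly bounded holomorphic functions on a connected complex neighborhood of a closed real cube $\Omega$. Suppose they are real on $\Omega$ and none is identically zero. If the family has $\varepsilon$-nets of size $o(1/\varepsilon)$ in the supremum norm on this neighborhood, then $\bigcup_\theta\{p\in\Omega:F_\theta(p)=0\}$ is null.

*Proof.* At a zero of $F_\theta$, take a nonvanishing partial derivative of least order. This gives a multi-index $a$ and a coordinate $i$ with $\partial^aF_\theta=0$ and $\partial_i\partial^aF_\theta\ne0$ there. By countable subadditivity, it suffices to fix $a$, $i$ and $\eta>0$ and show that
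$$Z=\{p\in\Omega:\ \partial^aF_\theta(p)=0\text{ and }|\partial_i\partial^aF_\theta(p)|\ge2\eta\text{ for some }\theta\}$$
is null.

By Cauchy's estimates there is $C$ such that $|\partial_i^2\partial^aF_\theta|\le C$ on $\Omega$ and, for small $\varepsilon$, $Z$ is covered by the sets
$$Z_F=\{p\in\Omega:\ |\partial^aF(p)|\le C\varepsilon,\ |\partial_i\partial^aF(p)|\ge\eta\},$$
where $F$ runs through an $\varepsilon$-net drawn from the family.

Cut each segment of $\Omega$ in direction $i$ into a bounded number of intervals of length at most $\eta/2C$. On an interval that meets $Z_F$, the function $\partial^aF$ is monotone, with derivative at least $\eta/2$ in modulus. So $Z_F$ occupies length at most $4C\varepsilon/\eta$ in it.

By Fubini's theorem, each $Z_F$ has measure $O(\varepsilon)$, uniformly in $F$. The total over the net tends to zero. ∎

Let $p_0$ satisfy Assumption 1. In Step 2 we may then choose $n$, the $r_\sigma$ and some $s<1/2$ so that $\sum_\sigma r_\sigma^s\le1$.

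Cut each history at the first block where the product in (4) is at most $\varepsilon$. The resulting words form a prefix-free set, so the $s$-th powers of their products sum to at most 1. Each product exceeds $\varepsilon\min_\sigma r_\sigma$. There are therefore $O(\varepsilon^{-s})$ words, and $O(\varepsilon^{-2s})=o(1/\varepsilon)$ pairs of words.

By (4) and Step 3, Lemma 6 applies near $p_0$ to $\{F_\theta^*\}_{\theta\in\Theta}$ and, for each $j$, to $\{F_\theta^j\}_{\theta\in\Theta}$. Countably many such neighborhoods cover the models that satisfy Assumption 1. ∎

### D. Proof of Proposition 4

Write $\lambda=|\lambda|e^{i\vartheta}$. By (G1),
$$|\lambda|^{-n}(A')^nw_\theta=2\operatorname{Re}\big(e^{in\vartheta}(f'w_\theta)v\big)+o(1).$$
The rotation is irrational and $f'w_\theta\ne0$. So the limit points of this sequence fill an ellipse about the origin in $\mathcal V$.

Since $R'v\ne0$, the functional $R'$ is negative on one open half of the ellipse and positive on the other. This gives the first claim. The ray through $u$ meets the ellipse at an endpoint of the positive half. Every point of that half is a limit of terms on which $R'$ is positive, so a diagonal choice gives the second claim. ∎

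## Appendix C: Proof of Lemma 5

Assume (G1) and (G2).

*Step 1: the first informative slot.* Let $t\ge1$ be the first slot in which, on some history, $\mu$ does not select project $N$. If $z=\pi$, then $t=1$ by the tie rule.

If $z\ne\pi$, we are in part 1 of the lemma, and $t$ is finite. Otherwise project $N$ would always be preferred to project 2. Averaging over histories would give $R'(A')^s(z-\pi)\ge0$ for all $s\ge1$, contrary to Proposition 4.

Let $\sigma\in\{1,\dots,Y\}^{t-1}$ record the observations of project $N$ before slot $t$. Let $P_\sigma$ be its probability, and put $z_\sigma=T_\sigma(A'z)$. Set $y_\sigma=z_\sigma$ if $R'z_\sigma>R'\pi$, and $y_\sigma=\pi$ otherwise. In slot $t$, the tree returns to project 1 exactly when its observation lies in
$$S_\sigma=\{m\ge1:\ R'(A')^{t-1}\pi_m>R'y_\sigma\}.$$

The numbers $R'(A')^{t-1}\pi_m$ have weighted mean $R'\pi$, and none equals it. Let $m^*$ and $m_*$ index a largest and a smallest one. Then:

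> $(\ast)$ Some $S_\sigma$ is nonempty, $m^*$ lies in every nonempty $S_\sigma$, and $m_*$ lies in none.

For the first assertion, take a history on which $N$ is not selected. Either project 1 is selected, or $y_\sigma=\pi$ and $m^*\in S_\sigma$.

*Step 2: the coefficient.* Write $B_\sigma=\sum_{m\in S_\sigma}B(m)$. Then
$$\rho_t^\mu(a,b,z)=\sum_\sigma P_\sigma\Big[(\mathbf 1'b)\,R'(A')^{t-1}B_\sigma A'a+(\mathbf 1'a-\mathbf 1'B_\sigma A'a)\,\ell_\sigma(b)\Big].$$
Here $\ell_\sigma(b)=(\mathbf 1'b)R'z_\sigma$ if project $N$ is preferred to project 2, and $\ell_\sigma(b)=R'(A')^tb$ otherwise. For $u\in H$ it follows that $\gamma_t(u)=R'Gu$, where
$$Gu=\sum_\sigma P_\sigma\big[(A')^{t-1}B_\sigma A'u-(\mathbf 1'B_\sigma A'u)\,y_\sigma\big]-q\,(A')^tu$$
and $q$ is the probability that $\mu$ selects project 2 in slot $t$. The real operator $G$ maps $H$ to itself, and
$$Gv=\lambda\xi-q\lambda^tv,\qquad \xi=\sum_\sigma P_\sigma\big[(A')^{t-1}B_\sigma v-(\mathbf 1'B_\sigma v)\,y_\sigma\big].$$

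Given $(A,B)$, the operator $G$ is determined by discrete data: the history defining $z$, the integer $t$, the sets $S_\sigma$ and the choices of $y_\sigma$. There are countably many such data. It is therefore enough to fix data satisfying $(\ast)$ and discard a null set of models for them.

*Step 3: $Gv$ is not a multiple of $v$.* It suffices to show this for $\xi$.

In the noisy family, fix $A$. Choose $g\ne0$ with $Ag=\tilde\lambda g$ and $\tilde\lambda\notin\{1,\lambda\}$, which is possible since $X\ge3$. Then $g'v=g'\pi=0$. With the data fixed, $g'\xi$ is analytic in $B$.

Pick $i$ with $g_i\ne0$. Let all entries of $B$ equal $1/Y$, except that $b_{im^*}=1/Y+\eta$ and $b_{im_*}=1/Y-\eta$. By $(\ast)$, every nonempty $S_\sigma$ has $B_\sigma=(|S_\sigma|/Y)E+\eta e_ie_i'$. Also $y_\sigma=\pi+O(\eta)$ and $P_\sigma=Y^{1-t}+O(\eta)$. Hence
$$g'\xi=\eta\,\tilde\lambda^{t-1}g_iv_i\,Y^{1-t}\,\#\{\sigma:S_\sigma\ne\emptyset\}+O(\eta^2).$$
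By (G1) this is nonzero for small $\eta\ne0$. So $g'\xi\ne0$ for almost every $B$, and then $\xi\notin\mathbb Cv$.

In the perfect family, only non-real $\lambda$ is at issue. Project 1 is retained after showing the best state, so $t=1$. There is a single set $S$, nonempty and proper, and a single positive vector $y$. Suppose $\xi=cv$, and put $s=\sum_{i\in S}v_i$. Then
$$(1_{\{i\in S\}}-c)\,v_i=s\,y_i\qquad\text{for all }i .$$
If $s=0$, then $c$ equals both 0 and 1, since $v$ has no zero entry. If $s\ne0$, summing over $S$ gives $c=1-\sum_{i\in S}y_i$, which is real. Then $v/s$ is real, contrary to $\lambda\notin\mathbb R$.

*Step 4: the direction $u$.* Put $\tilde v=\bar v$ if $\lambda$ is not real, and $\tilde v=Gv$ otherwise. Let $u=(R'\tilde v)v-(R'v)\tilde v$. Then $R'u=0$ and
$$R'Gu=(R'\tilde v)(R'Gv)-(R'v)(R'G\tilde v).$$
As a polynomial in $R$, the linear form $R'v$ divides neither factor of the first product. So $R'Gu$ is a nonzero polynomial, and is nonzero for almost every $R$.

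In the real case $u\in H$. In the non-real case $u$ is purely imaginary, and we replace it by $\sqrt{-1}\,u\in\mathcal V$. Fubini's theorem and a countable union over the data complete the proof. ∎
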